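# Limits to the robustness of iterated dimension reduction estimation for mean response with dropout

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hu, Follmann and Qin estimated a mean from incomplete data by inverse probability weighted regression on a scalar index. Their selection model may be wrong if the index determines the conditional mean. We find how wrong it may be when the regression is iterated over the visits of a study with dropout at random. We assume a bounded response, a completion probability bounded away from zero, and at each visit a fixed, finite-valued index that determines the conditional mean. Let $\varepsilon\le1$ bound the total error in the log selection probabilities along any history. If every index value has probability at least $1/k$, the mean squared distance between the influence function and the efficient one is $O(\varepsilon^2k^{1/2}+\varepsilon^3k)$ for any number of visits, and this order is attained. If the index has $k$ values with arbitrary probabilities, there is a threshold at $\varepsilon$ of order $2^{-k}$. Below it the estimator is nearly efficient, uniformly in the number of visits; above it the asymptotic variance can grow exponentially with that number. The proof extends Doob's maximal inequality to non-nested partitions into $k$ sets, for which the best constant is shown to be of order $2^k$.

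*Some key words:* Dimension reduction; Double robustness; Iterated conditional expectation; Maximal inequality; Missing at random; State aggregation.

## 1. INTRODUCTION

A doubly robust estimator remains consistent when one of two working models fails. Its usefulness then depends on what the failure does to its variance. This paper determines that effect, in the worst case, for dimension reduction estimation with many visits.

Let $X_t$ be the covariate history up to visit $t=1,\dots,T$, let $Y$ be the final response, and let $\theta=E(Y)$. Write $\delta_t=1$ if the subject remains in the study after visit $t$, so that $1=\delta_0\ge\delta_1\ge\dots\ge\delta_T$. We see $X_t$ when $\delta_{t-1}=1$ and $Y$ when $\delta_T=1$. Dropout is at random:

$$\mathrm{pr}(\delta_t=1\mid\delta_{t-1}=1,X_T,Y)=\pi_t(X_t).\tag{1}$$

For $T=1$, Hu et al. (2010) regress $Y$ on an index, with weights from a working selection probability, and average the fitted values. They show consistency when the selection model is right or the index is an atom in the sense of Definition 1 below, and efficiency when both hold. The usual way to carry a regression estimator over to dropout is to iterate it backwards through the visits (Bang & Robins, 2005; Rotnitzky et al., 2012).

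Iterated regression is known to be delicate. In reinforcement learning, related recursions are stable under the correct weighting and can amplify errors under others (Tsitsiklis & Van Roy, 1997; Wang et al., 2021). Hao et al. (2024) show that reductions of the state preserving the Markov property can lower the variance, but an atom need not preserve that property. The closest work is that of Jia et al. (2024), who show that policy evaluation with value-preserving reductions is governed by an aggregated Markov chain. They give an example in which density ratios of order $T^3$ become exponentially large in $T$ after aggregation. These results do not say what happens when the weights are nearly correct along every history, or whether any fixed amount of error can be tolerated for all $T$.

We answer both questions for finite-valued atoms and a bounded response. The tolerable total error in the selection model is of order $k^{-1/3}$ when every index value has probability at least $1/k$. It is of order $2^{-k}$ when there are $k$ values of arbitrary probability. Each statement consists of a bound valid for all $T$ and a matching example. The results concern the iterated estimator and are not minimax bounds.

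DEFINITION 1. *Following Hu et al. (2010), a function $S_t$ of $X_t$ is called an atom at visit $t$ if $E(Y\mid X_t)=m_t(S_t)$ for some function $m_t$.*

## 2. ITERATED DIMENSION REDUCTION ESTIMATION

For each visit fix a working selection probability $w_t=w_t(X_t)\in(0,1]$ and an index $S_t$ with finitely many values. The events $\{S_t=s\}$ of positive probability are called cells. Put $\bar w_t=w_1\cdots w_t$, $\bar\pi_t=\pi_1\cdots\pi_t$ and $R_t=\delta_t/\bar w_t$, with $R_0=1$. Let $E_n$ denote the average over $n$ independent subjects.

Set $S_{T+1}=Y$ and $\hat m_{T+1}(y)=m_{T+1}(y)=y$. For $t=T,\dots,1$, with $0/0=0$, define

$$\hat m_t(s)=\frac{E_n\{R_t1(S_t=s)\hat m_{t+1}(S_{t+1})\}}{E_n\{R_t1(S_t=s)\}},\qquad\hat\theta=E_n\{\hat m_1(S_1)\}.\tag{2}$$

When $T=1$, this is the weighted Nadaraya–Watson estimator of Hu et al. (2010) with a kernel that does not reach from one index value to the next. The number of cells plays the part of the reciprocal bandwidth. The choice $w_t\equiv1$ gives unweighted sequential regression.

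## 3. ASYMPTOTIC PROPERTIES

Throughout, $c$ and $C$ are positive absolute constants, which may change from line to line. We use three conditions.

*Condition 1.* Almost surely, $|Y|\le1$ and $\bar\pi_T\ge\kappa>0$.

*Condition 2.* The index $S_t$ is an atom at every visit.

*Condition 3.* Almost surely, $\sum_{t=1}^T|\log(\pi_t/w_t)|\le\varepsilon$, where $0<\varepsilon\le1$.

For $w_t\equiv1$, Condition 3 says that every subject completes the study with probability at least $e^{-\varepsilon}$.

Let $M_t=E(Y\mid X_t)$, $M_{T+1}=Y$, $D_t=M_{t+1}-M_t$ and $r_t=\bar\pi_t/\bar w_t$. Starting from $r_0=a_0=1$, define functions $a_t$ of $S_t$ by

$$a_t=\frac{E(r_{t-1}a_{t-1}\mid S_t)}{E(r_t\mid S_t)},\qquad\rho_t=r_ta_t.\tag{3}$$

LEMMA 1. *Fix $T$ and the distribution. Under Conditions 1–3, as $n\to\infty$,*

$$\hat\theta-\theta=E_n\varphi+o_p(n^{-1/2}),\qquad\varphi=M_1-\theta+\sum_{t=1}^T\frac{\delta_t}{\bar\pi_t}\rho_tD_t.$$

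The efficient influence function $\varphi^*$ in the model that assumes only (1) is obtained by replacing each $\rho_t$ with 1 (Robins et al., 1994). The summands are martingale differences, so

$$\Delta=E(\varphi-\varphi^*)^2=\sum_{t=1}^TE\{(\rho_t-1)^2D_t^2/\bar\pi_t\}.\tag{4}$$

Write $V=\mathrm{var}(\varphi)$ and $V^*=\mathrm{var}(\varphi^*)\le1/\kappa$. Then $|V^{1/2}-V^{*1/2}|\le\Delta^{1/2}$ and $|V^{1/2}-\Delta^{1/2}|\le\kappa^{-1/2}$. A small $\Delta$ therefore gives near efficiency, and a large $\Delta$ gives a large variance.

A visit-by-visit argument yields only $|\log\rho_t|\le2\varepsilon t$. The following bounds do not involve $T$.

THEOREM 1. (i) *Under Conditions 1–3, if every cell has probability at least $1/k$, then*

$$\Delta\le C\kappa^{-1}(\varepsilon^2k^{1/2}+\varepsilon^3k).$$

(ii) *For every integer $k\ge1$ and $0<\varepsilon\le1$, there is an example satisfying Conditions 1–3, with $w_t\equiv1$, $\kappa=e^{-\varepsilon}$, $T\le k$ and $k$ equiprobable cells at each visit, in which*

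$$\Delta\ge c(\varepsilon^2k^{1/2}+\varepsilon^3k).$$

Since $\varepsilon^2k^{1/2}\le(\varepsilon^3k)^{2/3}$, for fixed $\kappa\le1/e$ the worst-case $\Delta$ tends to zero if and only if $\varepsilon^3k\to0$. The worst-case variance is bounded if and only if $\varepsilon^3k$ is bounded. Allowing rare cells changes the answer greatly.

THEOREM 2. *Consider indices with at most $k$ cells at each visit.*

(i) *Under Conditions 1–3, if $\varepsilon\le c\,2^{-k}$, then $\Delta\le C\kappa^{-1}\varepsilon^{1/2}$.*

(ii) *If $10\times2^{-k}\le\varepsilon\le1$, there are $b>0$ and $\gamma>1$, depending only on $k$ and $\varepsilon$, with the following property. For every $T$, some example satisfying Conditions 1–3, with $w_t\equiv1$ and $\kappa=e^{-\varepsilon}$, has $V\ge b\gamma^T$.*

Thus, with ten cells, a total dropout probability of at most 1% for every subject is enough for exponential growth, although $V^*<1.02$. The number of visits needed in this construction increases rapidly with $k$.

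Table 1. *Worst case under Conditions 1–3, for fixed $\kappa\le1/e$*

| Design | Size of $\Delta$ | Order of tolerable $\varepsilon$ |
|---|---|---|
| One visit, any cells | order $\varepsilon^2$ | $1$ |
| Any $T$, cell probabilities at least $1/k$ | order $\varepsilon^2k^{1/2}+\varepsilon^3k$ | $k^{-1/3}$ |
| Any $T$, at most $k$ cells | $O(\varepsilon^{1/2})$ if $\varepsilon\le c2^{-k}$; unbounded if $\varepsilon\ge10\times2^{-k}$ | $2^{-k}$ |

The recursion (3) is a perturbed product of conditional expectations. Such products need not converge almost surely when the $\sigma$-fields are not nested (Akcoglu & King, 1996). The factor $2^k$ in Theorem 2 comes from the following substitute for Doob's inequality.

THEOREM 3. *Let $p>1$ and $k\ge3$. Let $\mathcal G_1,\dots,\mathcal G_T$ be generated by arbitrary partitions into at most $k$ sets, and let $f_t=E(f_{t-1}\mid\mathcal G_t)$, where $E|f_0|^p<\infty$. Then*

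$$E\max_{1\le t\le T}|f_t|^p\le C_p2^kE|f_0|^p,$$

*where $C_p$ depends only on $p$. No constant smaller than $2^{k-2}/p$ can replace $C_p2^k$.*

To describe how misspecification propagates, put

$$q_t(s)=E\{r_t(a_t-1)1(S_t=s)\},\qquad e_t(s)=E\{(r_{t-1}-r_t)1(S_t=s)\},$$

and define the transition kernels

$$P_t(s,A)=E\{r_t1(S_t=s,S_{t+1}\in A)\}/E\{r_t1(S_t=s)\}.$$

These form the aggregated chain of Jia et al. (2024) for the present problem. By (3),

$$q_1=e_1,\qquad q_t=q_{t-1}P_{t-1}+e_t.\tag{5}$$

The error at each visit thus injects a signed mass $e_t$, which afterwards moves as if the index were Markov.

LEMMA 2. *Under Conditions 1–3, $E|\rho_t-1|\le5\varepsilon$ for every $t$, and $\sum_tE(|\rho_t-1|D_t^2)\le5\varepsilon$.*

The misplaced weight is therefore always small in total. The variance depends on how tightly the chain can concentrate it.

## 4. AN EXAMPLE

The lower bound in Theorem 1 comes from a periodic marker with a random phase, with dropout possible only at its trough.

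*Proof of Theorem 1(ii).* Let $Y=\pm1$ with equal probabilities, independently of everything else, so that every index is an atom. Take $w_t\equiv1$.

If $k<25$, take $T=1$ and let $\pi_1$ equal $1$ or $e^{-\varepsilon}$ with equal probabilities, independently of $S_1$. Then $\Delta\ge\tanh^2(\varepsilon/2)$, which suffices.

For $k\ge25$, take $T=k$. Let $X_t=U$ be uniform on $\{1-k,\dots,k\}$, and let $Z_t$ be the member of this set congruent to $U-t+1$ modulo $2k$. Define

$$S_t=\max(Z_t,1-Z_t),\qquad\pi_t=\exp\{-\varepsilon1(Z_t=0)\}.\tag{6}$$

Each $S_t$ is uniform on $\{1,\dots,k\}$. Each subject is at risk of dropout at most once, so Conditions 1–3 hold.

Here $r_t=e^{-\varepsilon}$ when $1-t\le Z_t\le0$, and $r_t=1$ otherwise. Hence $e_t$ is a mass $(1-e^{-\varepsilon})/(2k)$ at $s=1$. For $s\le t<k$, the kernel $P_t$ moves $s$ to $s+1$ or to $\max(s-1,1)$, with odds $e^{-\varepsilon}:1$. Injected mass always lies in $\{s\le t\}$, so it follows this reflected walk throughout.

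By monotone coupling, the walk started at 1 is dominated by its stationary law on the positive integers, which gives $\{s>j\}$ probability $e^{-\varepsilon j}$. It is also dominated by the symmetric reflected walk, which is a folded simple random walk. At any time up to $k$, that walk exceeds $j$ with probability at most $k/j^2$, by Chebyshev's inequality.

Take $j=\lceil2\min(\varepsilon^{-1},k^{1/2})\rceil\le k/2$. At least three quarters of the injected mass then lies in $\{s\le j\}$ at time $T$. By (5),

$$E\{(\rho_T-1)1(S_T\le j)\}\ge(1-e^{-\varepsilon})\Big(\frac38-\frac j{2k}\Big)\ge\frac{1-e^{-\varepsilon}}8.$$

Since $D_T^2=1$, (4) and the Cauchy–Schwarz inequality give $\Delta\ge(1-e^{-\varepsilon})^2k/(64j)$. This is at least $c(\varepsilon^2k^{1/2}+\varepsilon^3k)$. $\square$

The effect persists when the design grows with the sample size.

COROLLARY 1. *In example (6), fix $\varepsilon$ and let $T=k\to\infty$ with $k\log k=o(n)$. Then $E(\hat\theta-\theta)^2\ge c\varepsilon^3k/n$ for all large $n$.*

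The bandwidth order $n^{-2/5}$ recommended by Hu et al. (2010) for one visit corresponds to $k$ of order $n^{2/5}$. With that many visits, the mean squared error in (6) is at least of order $n^{-3/5}$, however small the fixed dropout probability is.

## 5. REMARKS ON THE CHOICE OF INDEX

*Remark 1.* The instability arises because an atom preserves only a conditional mean. Suppose also that $S_{t+1}$ is independent of $X_t$ given $S_t$, for $t<T$. Induction in (3) then gives $E(\rho_t\mid S_t)=1$, so $|\log\rho_t|\le2\varepsilon$ and $\Delta\le C\varepsilon^2/\kappa$ for all $T$ and all cells. This includes the first row of Table 1.

*Remark 2.* Hu et al. (2010, §5) observe that consistency also holds when $\pi/w$ is a function of the index. Imposing this at every visit does not control the variance of (2). In the example for Theorem 2(ii), both $E(Y\mid X_t)$ and $\pi_t/w_t$ are functions of $S_t$.

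*Remark 3.* Among indices satisfying Condition 2, those with cells of comparable probability at every visit have a much stronger guarantee than those with rare cells. Limiting the number of cells alone gives only exponentially weak protection.

## 6. CONCLUSION

For one visit, an atom protects the variance of the dimension reduction estimator against bounded errors in the selection model, whatever the cells. For arbitrarily many visits, the protection extends to total errors of order $k^{-1/3}$ with balanced cells and $2^{-k}$ with arbitrary cells, and no further. We have not determined the exact constant in the second threshold. The upper bounds treat fixed working probabilities and finite-valued atoms, so they do not cover estimated indices or smoothing bias.

## APPENDIX

### *Proofs*

Condition 3 implies

$$1/3\le r_t\le3,\qquad|r_t-1|\le2\varepsilon,\qquad\sum_t|r_t-r_{t-1}|\le3\varepsilon.\tag{A1}$$

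*Proof of Lemma 1.* With probability tending to one, all denominators in (2) are positive. Define $\hat a_t$ as in (3), using $E_n$ and $R_t$ in place of $E$ and $r_t$. For every function $g$,

$$E_n\{R_t\hat a_tg(S_t)\}=E_n\{R_{t-1}\hat a_{t-1}g(S_t)\}.$$

Use this first with $g=\hat m_t$, together with (2), and then with $g=m_t$. We obtain

$$\hat\theta=E_n(R_T\hat a_TY)=E_n\Big(M_1+\sum_tR_t\hat a_tD_t\Big).\tag{A2}$$

By (1), $E(R_t\mid X_T,Y)=r_t$. Thus $\hat a_t\to a_t$ in probability on each cell. Also, $R_t1(S_t=s)D_t$ is bounded with mean zero, so its average is $O_p(n^{-1/2})$. Replacing $\hat a_t$ by $a_t$ in the last expression in (A2) therefore costs $o_p(n^{-1/2})$. Finally, $R_ta_t=\delta_t\rho_t/\bar\pi_t$. $\square$

*Proof of Lemma 2.* By (5), $|q_t|\le\sum_{u\le t}|e_u|P_u\cdots P_{t-1}$, and by (A1), $\sum_{u,s}|e_u(s)|\le3\varepsilon$. Hence $E(r_t|a_t-1|)\le3\varepsilon$.

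Since $r_t$ is a function of $X_t$, Condition 2 gives $P_tm_{t+1}=m_t$. The $r_t$-weighted mean of $D_t^2$ on a cell is therefore $v_t=P_t(m_{t+1}^2)-m_t^2$. The sum $\sum_{t\ge u}P_u\cdots P_{t-1}v_t$ telescopes and is at most 1. Consequently

$$\sum_tE(r_t|a_t-1|D_t^2)=\sum_{t,s}|q_t(s)|v_t(s)\le3\varepsilon.$$

Both claims follow from $|\rho_t-1|\le r_t|a_t-1|+2\varepsilon$ and $\sum_tED_t^2\le1$. $\square$

*Proof of Theorem 1(i).* Let $H=\max_t\|\rho_t-1\|_\infty$, which is finite. By (4) and Lemma 2, $\Delta\le5\varepsilon H/\kappa$. It suffices to prove

$$H\le C(\varepsilon k^{1/2}+\varepsilon^2k).\tag{A3}$$

Within a cell, $\rho_t$ varies by a factor of at most $e^{2\varepsilon}$. Since $E\rho_t=1$, we have $\rho_t\le e^2k$, which proves (A3) for $\varepsilon>1/8$.

Suppose that $\varepsilon\le1/8$. Let $g_t=\rho_t-1$ for all $t$, or $g_t=1-\rho_t$ for all $t$. By (3),

$$\bar g_t:=E(g_t\mid S_t)=E(g_{t-1}\mid S_t),\qquad|g_t-\bar g_t|\le\eta:=2\varepsilon(1+H).$$

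Put $y_0=2\eta+(40\varepsilon\eta k)^{1/2}$. We show by induction on $t$ that

$$F_t(y):=E(g_t-y)_+\le G(y):=\frac{(y_0-y)_+^2}{8\eta k}\qquad(y\ge0).$$

This holds for $t=0$. For $y\le2\eta$ it follows from Lemma 2, because $G(y)\ge5\varepsilon$.

Let $y>2\eta$ and $\bar F(z)=E(\bar g_t-z)_+$. Jensen's inequality gives $\bar F\le F_{t-1}\le G$ on $[0,\infty)$. If no value of $\bar g_t$ lies in $(y-\eta,y+\eta)$, then $F_t(y)=\bar F(y)\le G(y)$.

Otherwise, compare $F_t(y)$ with $\{\bar F(y-2\eta)+\bar F(y+2\eta)\}/2$ cell by cell, writing $v$ for the value of $\bar g_t$. A cell with $|v-y|\ge\eta$ contributes no more to the former than to the latter, by convexity. A cell with $|v-y|<\eta$ contributes, per unit probability, at most $(v-y+\eta)/2$ to the former and exactly $(v-y+2\eta)/2$ to the latter. At least one such cell exists, and its probability is at least $1/k$. Therefore

$$F_t(y)\le\frac{G(y-2\eta)+G(y+2\eta)}2-\frac\eta{2k}\le G(y),$$

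where the last step uses $G''\le1/(4\eta k)$. This completes the induction.

Taking $y=y_0$ gives $H\le4\varepsilon(1+H)+\{80\varepsilon^2k(1+H)\}^{1/2}$. As $4\varepsilon\le1/2$, (A3) follows. $\square$

The next lemma is a perturbed form of Theorem 3.

LEMMA A1. *Let $f_0,\dots,f_T$ each take at most $k$ values, and let $r_0,\dots,r_T$ be any random variables in $[1/3,3]$. Let $\xi_t$ be integrable, with $E\{r_{t-1}(f_{t-1}-f_t)-\xi_t\mid f_t\}=0$. For $p>1$,*

$$E\max_t|f_t|^p\le C_p2^k(E|f_0|^p+\Gamma),\qquad\Gamma=\sum_{t=1}^TE(|\xi_t||f_t|^{p-1}+|r_t-r_{t-1}||f_t|^p).$$

*Proof. Step 1: a cost measure.* Define

$$\ell_t(y)=E\{r_{t-1}|f_{t-1}-y|\,1(y\text{ lies between }f_{t-1}\text{ and }f_t)\}.$$

For $\psi$ with locally absolutely continuous derivative, Taylor's formula about $f_t$ gives

$$E\{r_{t-1}\psi(f_{t-1})-r_t\psi(f_t)\}=\int\psi''\ell_t+E\{\xi_t\psi'(f_t)-(r_t-r_{t-1})\psi(f_t)\}.\tag{A4}$$

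Define the measures

$$\mu_t(I)=\int_I\ell_t+E\{(|\xi_t||f_t|+|r_t-r_{t-1}|f_t^2)1(f_t\in I)\}.$$

Call $I=(y_1,y_2)$ admissible if $0<y_1<y_2\le2y_1$, and write $d=y_2-y_1$. Subintervals of an admissible interval are admissible. From the definition of $\ell_t$,

$$d^2\,\mathrm{pr}(f_{t-1}\le y_1,\ f_t\ge y_2)\le6\mu_t(I).\tag{A5}$$

If $\psi$ is twice continuously differentiable and vanishes outside an admissible $I$, then $|\psi'(x)|\le\|\psi''\|_\infty|x|$ and $|\psi(x)|\le\|\psi''\|_\infty x^2$. Hence (A4) gives

$$|E\{r_t\psi(f_t)-r_{t-1}\psi(f_{t-1})\}|\le\|\psi''\|_\infty\mu_t(I).\tag{A6}$$

*Step 2: crossings.* Say that $I$ is crossed during $[u,v]$ if $f_t\le y_1$ and $f_{t'}\ge y_2$ for some $u\le t<t'\le v$. Suppose that $I$ is admissible and contains at most $j$ values of each of $f_u,\dots,f_v$. We claim that

$$d^2\,\mathrm{pr}(I\text{ is crossed during }[u,v])\le B_j\sum_{t=u+1}^v\mu_t(I),\qquad B_j\le C2^j.\tag{A7}$$

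For $j=0$ a crossing requires a single jump over $I$, so (A5) gives $B_0=6$.

For $j\ge1$, put $\tau=d/(16j^2)$, $J=(y_1+2\tau,y_2-2\tau)$ and $J'=(y_1+3\tau,y_2-3\tau)$. Divide time into epochs, starting at $u_0=u$. Let $x_i$ be the largest probability of a value of $f_{u_i}$ in $J$, attained at $z_i$; put $x_i=0$ if there is no such value. Let $u_{i+1}$ be the first $t\in(u_i,v]$ for which

$$\sum_{u_i<t'\le t}\mu_{t'}(I)\ge c_0\tau^2x_i,$$

where $c_0$ is a small absolute constant. Epoch $i$ is $[u_i,u_{i+1}-1]$, or $[u_i,v]$ if no such $t$ exists.

First consider crossings of $J'$ within an epoch. If $x_i=0$, the epoch is a single time and there are none. Otherwise choose $\psi\ge0$ vanishing outside $(z_i-\tau,z_i+\tau)$, with $\psi(z_i)=1$ and $\|\psi''\|_\infty\le C\tau^{-2}$. By (A6), throughout the epoch,

$$E\{r_t\psi(f_t)\}\ge x_i/3-Cc_0x_i>0.$$

Thus $f_t$ always has a value within $\tau$ of $z_i$. Removing $[z_i-\tau,z_i+\tau]$ from $J'$ leaves at most two intervals, each containing at most $j-1$ values of each $f_t$ in the epoch. Their lengths sum to at least $d-8\tau$, so their squared lengths sum to at least $(d-8\tau)^2/2$.

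A crossing of $J'$ crosses each of these intervals. Apply the induction hypothesis to each, add the inequalities, and sum over epochs. The probability that $J'$ is crossed within some epoch is at most

$$2B_{j-1}(d-8\tau)^{-2}\sum_{t=u+1}^v\mu_t(I).$$

Next consider the boundary between epochs $i$ and $i+1$, and let $\Lambda_i=\sum_{u_i<t\le u_{i+1}}\mu_t(I)\ge c_0\tau^2x_i$. Choose $0\le\psi\le1$ equal to 1 on $J'$ and vanishing outside $J$, with $\|\psi''\|_\infty\le C\tau^{-2}$. For $t\in\{u_{i+1}-1,u_{i+1}\}$, (A6) gives

$$\mathrm{pr}(f_t\in J')\le9jx_i+C\tau^{-2}\Lambda_i\le Cj\tau^{-2}\Lambda_i.$$

By (A5), an upward jump over $J'$ between these two times has probability at most $Cd^{-2}\Lambda_i$.

Any crossing of $I$ contains a crossing of $J'$ whose intermediate values all lie in $J'$. That crossing lies within an epoch, or visits $J'$ at one of the two times adjoining a boundary, or jumps over $J'$ at a boundary. We may therefore take

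$$B_j=2\{1-1/(2j^2)\}^{-2}B_{j-1}+Cj^5.$$

Both $\prod_j\{1-1/(2j^2)\}^{-2}$ and $\sum_jj^52^{-j}$ converge, so $B_j/2^j$ is bounded. This proves (A7).

*Step 3: integration.* Let $\mu=\sum_t\mu_t$. For $y>0$, (A7) yields

$$\mathrm{pr}(\max_tf_t\ge2y)\le\mathrm{pr}(f_0>y)+C2^ky^{-2}\mu\{(y,2y)\}.$$

Multiply by $y^{p-1}$, integrate, and argue likewise for $-f_t$. This gives

$$E\max_t|f_t|^p\le C_pE|f_0|^p+C_p2^k\Big\{\sum_t\int|y|^{p-2}\ell_t(y)\,dy+\Gamma\Big\}.$$

Summing (A4) with $\psi(y)=|y|^p$ shows that

$$p(p-1)\sum_t\int|y|^{p-2}\ell_t(y)\,dy\le3E|f_0|^p+p\Gamma,$$

which completes the proof. $\square$

The matching examples exchange the members of two cells while transferring very little weight between them. Komisarski (2017) used the analogy with heat exchange to construct divergent products of conditional expectations. Here the number of cells is limited, and we reuse them through a halving recursion like that of Bennett (1989) for reversible computation.

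LEMMA A2. *In a non-atomic finite measure space, write $|A|$ for the measure of $A$. Let $A$ and $B$ be disjoint, and let $A'\subset A$ and $B'\subset B$ both have measure $x>0$. Put $A^*=(A\setminus A')\cup B'$ and $B^*=(B\setminus B')\cup A'$. For every integer $j\ge0$ and $\omega>2^{-j}$, there is a finite sequence of partitions of $A\cup B$, each into at most $j+2$ sets and ending with $\{A^*,B^*\}$, with the following property. Successive averaging turns the function equal to $\alpha$ on $A$ and $\beta$ on $B$ into*

$$\alpha-\lambda(\alpha-\beta)/|A|\ \text{ on }A^*,\qquad\beta+\lambda(\alpha-\beta)/|B|\ \text{ on }B^*,$$

*where $0\le\lambda\le\omega x$. The number of partitions depends only on $(j,\omega)$, and $\lambda$ depends only on $(j,\omega,|A|,|B|,x)$.*

*Proof.* Averaging is linear and preserves constants and integrals, so it suffices to take $\alpha=1$ and $\beta=0$. All values then stay in $[0,1]$, and $\lambda\ge0$ is the final integral over $B^*$. For $j=0$, the single partition $\{A^*,B^*\}$ gives $\lambda=x$.

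For $j\ge1$, choose $\omega'\in(2^{1-j},2\omega)$ and an integer $L\ge2$. Cut each of $A'$ and $B'$ into $L^2$ pieces of equal measure. Form a middle cell from $L$ pieces of each, and call the remainders of $A$ and $B$ the upper and lower cells. Perform $L^2-L$ rounds, each consisting of two exchanges.

1. Exchange an unused piece of $A'$ in the upper cell with a piece of $B'$ in the middle cell.
2. Exchange a piece of $A'$ in the middle cell with an unused piece of $B'$ in the lower cell.

Each exchange uses the induction hypothesis for $(j-1,\omega')$. Counting the idle cell, at most $j+2$ cells are in use. Finish with the partition $\{A^*,B^*\}$.

The three cells have the same measures in every round, so the two exchanges have fixed coefficients $\lambda_1,\lambda_2\in[0,\omega'x/L^2]$. Suppose that a round starts with values $v_1,v_2,v_3$ on the upper, middle and lower cells. The first exchange transfers $\lambda_1(v_1-v_2)$ and changes $v_2$ to $v_2'$, where $|v_2'-v_2|\le\omega'/(2L)$. The second transfers $\lambda_2(v_2'-v_3)$. Moreover,

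$$(v_1-v_2)+(v_2'-v_3)\le1+\omega'/(2L).$$

Summing over rounds, one of the two total transfers is at most $\omega'x\{1+\omega'/(2L)\}/2$. Forming and dissolving the middle cell makes $\lambda$ exceed either total by at most $x/L$. Thus $\lambda\le\omega x$ for $L$ large enough, depending only on $(j,\omega)$. The stated dependence of $\lambda$ and of the number of partitions follows by induction. $\square$

*Proof of Theorem 2.* (i) By (3), Lemma A1 applies with $f_t=a_t-1$ and $\xi_t=(r_t-r_{t-1})a_t$. Let $N=(E\max_t|f_t|^3)^{1/3}$, which is finite. Since $f_0=0$, (A1) gives

$$N^3\le C2^k\varepsilon(N^2+N^3).$$

If $C2^k\varepsilon\le1/2$, then $N\le1$, and hence $E\max_t|\rho_t-1|^3\le C$.

Put $W_t=\max_{u\le t}|\rho_u-1|^3$, which is a function of $X_t$, with $W_0=0$. Since $E(\sum_{t\ge u}D_t^2\mid X_u)\le1$,

$$\sum_tE(|\rho_t-1|^3D_t^2)\le\sum_uE\Big\{(W_u-W_{u-1})\sum_{t\ge u}D_t^2\Big\}\le EW_T\le C.$$

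The Cauchy–Schwarz inequality, Lemma 2 and (4) now give $\Delta\le C\kappa^{-1}\varepsilon^{1/2}$.

(ii) The hypothesis forces $k\ge4$. Since $-\log(1-z)<5z/4$ for $0<z\le1/4$, we can choose $\omega\in(2^{2-k},1)$ with $e^\varepsilon(1-\omega)^2>1$.

Let $X_t=U$ be uniform on $[0,1]$, let $Y$ be an independent symmetric sign, and take $w_t\equiv1$. Choose disjoint sets $A_0,A_1,\dots$ with $\mathrm{pr}(A_i)=x_0e^{-i\varepsilon}$, where $x_0=(1-e^{-\varepsilon})/2$. Arrange the visits in cycles, numbered from zero.

At the first visit of cycle $i$, the cells are $A_i$ and its complement, and $\pi_t$ equals $e^{-\varepsilon}$ on $A_i$ and 1 elsewhere. By (3), the value of $a_t$ on $A_i$ is multiplied by $e^\varepsilon$. Under the measure with density $r_t$, the sets $A_i$ and $A_{i+1}$ now have equal measure.

There is no dropout during the rest of the cycle, so (3) is averaging under that measure. Use the partitions of Lemma A2 with $j=k-2$, $A=A'=A_i$, $B=A_i^c$ and $B'=A_{i+1}$. Since $a_t\ge0$, the resulting value on $A_{i+1}$ is at least $1-\omega$ times the preceding value on $A_i$.

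Every subject is at risk of dropout at most once, so Conditions 1–3 hold. All cycles have the same length, depending only on $k$ and $\omega$. Fit as many complete cycles as possible into $T$ visits, say $i$. Use the cells $A_i$ and $A_i^c$, without dropout, at any remaining visits. Then $\varphi=\delta_Ta_TY$, and

$$V=E(r_Ta_T^2)\ge x_0e^{-i\varepsilon}\{e^\varepsilon(1-\omega)\}^{2i}=x_0\{e^\varepsilon(1-\omega)^2\}^i.$$

This grows exponentially with $T$. $\square$

*Proof of Theorem 3.* Apply Lemma A1 to $f_1,\dots,f_T$ with $r_t=1$ and $\xi_t=0$, and use $E|f_1|^p\le E|f_0|^p$.

For sharpness, take disjoint sets $A_0,\dots,A_N$ of equal probability in $[0,1]$, and let $f_0$ be the indicator of $A_0$. Begin with the partition $\{A_0,A_0^c\}$. Then exchange each $A_i$ in turn with $A_{i+1}$, using Lemma A2 with $B=A_i^c$, $j=k-2$ and $2^{2-k}<\omega<1$. On $A_i$ we have $\max_tf_t\ge(1-\omega)^i$. Hence

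$$\frac{E\max_t|f_t|^p}{E|f_0|^p}\ge\sum_{i=0}^N(1-\omega)^{pi}.$$

As $N\to\infty$, the sum tends to a limit of at least $1/(p\omega)$. Let $\omega$ decrease to $2^{2-k}$. $\square$

*Proof of Corollary 1.* By Chernoff's inequality and a union bound, the following hold uniformly with probability tending to one. Every value of $U$ occurs $\{1+o(1)\}n/(2k)$ times, and a fraction $e^{-\varepsilon}+o(1)$ of each group at risk of dropout remains.

On this event, (5) holds for the empirical distribution with $\delta_t$ in place of $r_t$. All injections are at $s=1$, and their total mass is $\{1+o(1)\}(1-e^{-\varepsilon})/2$. For $s\le t<k$, the odds of an upward step are at most $e^{-\varepsilon/2}$. Put $j=\lceil4/\varepsilon\rceil$. The coupling in §4 gives, for large $n$,

$$E_n\{\delta_T\hat a_T1(S_T\le j)\}\ge(1-e^{-\varepsilon})/4,\qquad E_n\{\delta_T1(S_T\le j)\}\le2j/k.$$

Thus $E_n(\delta_T\hat a_T^2)\ge c\varepsilon^3k$. By (A2), conditionally on all covariates and dropout indicators, $\hat\theta$ has mean $\theta=0$ and variance $n^{-1}E_n(\delta_T\hat a_T^2)$. Taking expectations proves the result. $\square$
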